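# LABEL DESIGN WITHOUT TRUSTING THE NOISE MODEL: A CUBE-ROOT MINIMAX LAW FOR BOUNDED OUTCOMES AND A KNOWN TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Placing labels where outcomes are noisy reduces the variance of a transported treatment effect. The noise is unknown in advance, however, and a design that wrongly neglects a region can be far worse than a uniform one. We determine the cost of learning which design to trust when the target covariate law is known, outcomes lie in $[0,1]$, and units can be recruited and randomized sequentially. The input is any list of $K$ candidates, each specifying a predictor, a label distribution, and a propensity. No candidate needs to be correct or to have bounded weights. We construct an exactly unbiased estimator whose $n$-scaled mean squared error exceeds the variance $V^\star$ of the best candidate by

$$O\{(V^{\star2}\log K/n)^{1/3}+(\log K+V^\star\log n)/n\}.$$

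For $V^\star\le v\le1$ and $nv$ at least a constant multiple of $\log K$, the order $(v^2\log K/n)^{1/3}$ is minimax in the worst case over lists. The lower bound covers all adaptive designs and all estimators, including biased ones. The cube-root term disappears if every candidate samples everywhere at no less than half the target-matched rate. For a uniform target on $[0,1]^d$ with $\alpha$-Hölder means and standard deviations, the minimax excess over the optimal-design variance has order $n^{-\alpha/(3\alpha+d)}$.

## 1 INTRODUCTION

An investigator with a fixed budget of outcomes can often choose whose outcomes to collect. A registry decides which patients to follow, and a platform decides which users enter an experiment and in which arm. A model that predicts outcomes can also say where its predictions are reliable enough to save labels. Mistaken advice of this kind is hard to detect, because following it removes the data that would expose it.

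Anonymous (2027) shows that residual correction protects a target-population effect against any fixed predictor, and that target covariates cannot remove the noise caused by poorly placed labels. The remedy proposed there is to recruit in proportion to $q(x)\{\sigma_0(x)+\sigma_1(x)\}$ and to randomize by Neyman allocation. Its implementation needs a pilot that estimates the noise surface with uniformly small relative error. The predictor is therefore untrusted, while the noise model is trusted. We ask:

*What does it cost to learn the predictor, the label distribution, and the treatment allocation together, trusting none of them?*

For bounded outcomes and a known target, the answer has two scales. Choosing among $K$ predictors under a fixed design with bounded weights costs at most order $(\log K+\log n)/n$ in scaled variance. Choosing among $K$ designs can cost order $(\log K/n)^{1/3}$. The difference comes from the regions that candidates propose to sample sparsely.

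**Contributions.**

1. **An oracle inequality for arbitrary lists.** One exactly unbiased procedure competes with every listed candidate, without knowing $n$ or $V^\star$. A second-moment version allows adversarially changing populations and candidates that are themselves learning algorithms (Theorems 4.1 and 4.2).
2. **A matching barrier for every procedure.** In the range stated in Theorem 4.3, we determine the minimax regret up to universal constants. The result is joint in the sample size, the list size, the oracle variance, and the sparsely sampled mass.
3. **Smooth models and inference.** We obtain the minimax second-order rate for Hölder models with a uniform target. We also give finite-sample confidence sequences and, when the lists approach the optimal design, valid Wald intervals (Section 4.3).

Section 2 states the model, Section 3 constructs the procedure, Section 4 gives its guarantees and limits, and Section 5 discusses scope. All proofs are in Appendix A.

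## 2 SETUP, ASSUMPTIONS, AND PRIOR WORK

**One target and many designs.** Let $z=(x,t)\in\mathcal Z=\mathcal X\times\{0,1\}$ record covariates and treatment. The estimand is $\theta=\mathbb E_Q\{\mu(X,1)-\mu(X,0)\}$, where $\mu(x,t)$ is the target conditional mean of $Y(t)$. A *baseline* design has covariate law $P_X$ and treatment probabilities $e_t(x)$. Write $\nu$ for its law on $\mathcal Z$, and put

$$r=\frac{dQ}{dP_X},\qquad s(x,t)=\frac{(2t-1)\,r(x)}{e_t(x)},\qquad \theta(f)=\int sf\,d\nu .$$

Then $\theta=\theta(\mu)$.

**Assumption 2.1 (Sequential recruitment).** *In round $i$, the analyst draws $Z_i$ from a law chosen using the past and observes $Y_i\in[0,1]$. Given the past and $Z_i=z$, the outcome has a fixed law with mean $\mu(z)$ and variance $\sigma^2(z)$.*

**Assumption 2.2 (Known target and baseline).** *The laws $Q$ and $\nu$ are known, and $|s|\le B$.*

The first assumption includes randomization and transportability. The second always holds with $B=2$ for the *target-matched baseline* $P_X=Q$, $e_t=1/2$. Other baselines are useful when recruitment is constrained. In every case $B\ge2$.

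A *candidate* is a predictor $f:\mathcal Z\to[0,1]$ together with a strictly positive probability density $\rho$ with respect to $\nu$. The density encodes both recruitment and treatment allocation. Under $Z\sim\rho\,d\nu$, the score

$$\theta(f)+s(Z)\{Y-f(Z)\}/\rho(Z)$$

is unbiased for $\theta$. Its residual second moment and its variance are

$$L(f,\rho)=\int\frac{s^2\{\sigma^2+(\mu-f)^2\}}{\rho}\,d\nu,\qquad V(f,\rho)=L(f,\rho)-\{\theta-\theta(f)\}^2 .$$

The law of total variance and Cauchy–Schwarz give

$$V(f,\rho)\ \ge\ V_{\rm eff}:=\big[\mathbb E_Q\{\sigma(X,0)+\sigma(X,1)\}\big]^2 .$$

This is the optimal-design value in Corollary 4.2 of Anonymous (2027). That paper's calibration path is also covered when $Q$ is known. With $\tau_f=f_1-f_0$, take $\rho=1$ and the predictors $f_1-\omega e_1\tau_f$ and $f_0+\omega e_0\tau_f$.

Given candidates $(f_k,\rho_k)_{k\le K}$ with $K\ge2$, define

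$$V^\star=\min_kV(f_k,\rho_k),\qquad \kappa=B^2\log K .$$

The *regret* of a procedure is $n\,\mathbb E(\widehat\theta-\theta)^2-V^\star$. The list has *sparse mass at most $\zeta\in[0,1]$* if there are sets $U_k\supseteq\{\rho_k<1/2\}$ with $\nu(U_k)\le\zeta$. This quantity is known to the analyst, and $\zeta=1$ is always allowed. Unless stated otherwise, $c$ and $C$ denote positive universal constants.

**Relation to prior work.** Hahn et al. (2011) learn propensities from a pilot. Kato et al. (2024) also optimize the covariate density, and Zrnic & Candès (2024) use predictive uncertainty to choose labels. Armstrong (2022) gives first-order efficiency bounds for adaptive designs.

The exponent $1/3$ is known for a fixed collection of strata. Carpentier & Munos (2014) and Carpentier et al. (2015) obtain it for stratified Monte Carlo, with a lower bound for a pseudo-risk determined by the allocation counts. The former paper also derives the exponent $\alpha/(3\alpha+d)$ for that criterion when $\alpha\le1$. Borsos et al. (2018) obtain cumulative regret of order $n^{2/3}$, up to logarithms, for sampling from a finite set. For mixtures of given sampling laws, Borsos et al. (2019) obtain $n^{4/5}$ with an efficient algorithm. Our list is unstructured, includes predictors, and enters the bound only through $\log K$ and $\zeta$. Our lower bound concerns the actual mean squared error, so it also rules out improvements from shrinkage or other changes of estimator.

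Faster rates for adaptive Neyman allocation are known for unconditional propensities, given groups, or linear adjustment, under conditions that keep the arms nondegenerate (Dai et al., 2023; Neopane et al., 2025; Noarov et al., 2025; Chen et al., 2025). Li & Simchi-Levi (2026) bound second-order error in terms of regression and design learning rates. We impose no nondegeneracy or learning-rate condition.

The proofs use exponential weights and mixability (Vovk, 1990), importance-weighted losses (Auer et al., 2002a), self-confident tuning (Auer et al., 2002b), defensive mixtures (Owen & Zhou, 2000), and the van Trees inequality (Gill & Levit, 1995). The additional ingredients are the joint aggregation rule in Lemma 3.1 and the prior used in Lemma A.2.

## 3 PRECISION-WEIGHTED CO-DESIGN

**Running example.** Half of a population has noisy outcomes. In the other half, an adverse event either never occurs or occurs with a small probability $p$. Spending a fraction $\gamma$ of the labels on the second half adds about $\gamma$ to the scaled variance when the event never occurs. An event with probability $p\approx1/(n\gamma)$ can still go unseen, which adds about $np^2=1/(n\gamma^2)$. These costs balance at $\gamma\approx n^{-1/3}$. The procedure below reaches this scale for arbitrary lists.

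Its main step averages the designs and averages the predictors with different weights.

**Lemma 3.1 (Joint aggregation).** *Let $w$ be a probability vector, let $f_k\in[0,1]$, and let $\rho_k\ge\gamma>0$. Set*

$$\bar\rho=\sum_kw_k\rho_k,\qquad \bar f=\frac{\sum_kw_kf_k/\rho_k}{\sum_kw_k/\rho_k}. \tag{1}$$

*For all $y\in[0,1]$ and $0\le\beta\le\gamma/4$,*

$$\sum_kw_k\exp\left[\beta\left\{\frac{(y-\bar f)^2}{\bar\rho}-\frac{(y-f_k)^2}{\rho_k}\right\}\right]\le1 .$$

A candidate that proposes few labels at a point is claiming that its prediction is accurate there. Rule (1) weights the prediction accordingly. Ordinary averaging fails: at $y=0$, the equally weighted pairs $(f,\rho)=(1/4,1/2)$ and $(3/4,3/2)$ would make the sum equal to $\cosh(\beta/8)>1$.

**The procedure.** We allow the candidates $(f_{k,i},\rho_{k,i})$ and their sets $U_{k,i}$ to depend on the past. Let $\pi_k=1/K$ and $G_0=0$. Round $i$ has four steps.

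1. Set the floor and learning rate:
$$\gamma_i=(64+\zeta G_{i-1}/\kappa)^{-1/3},\qquad \eta_i=\gamma_i^2/(4B^2).$$
2. Protect each design:
$$\rho^+_{k,i}=\{1-\gamma_i\nu(U_{k,i})\}\rho_{k,i}+\gamma_i\mathbf 1_{U_{k,i}} .$$
This is a density. Since $\gamma_i\le1/4$, it is at least $\gamma_i$ everywhere.
3. Apply (1) pointwise to $(f_{k,i},\rho^+_{k,i})$, with weights
$$w_{k,i}\propto\pi_k\exp\Big\{-\eta_i\sum_{j<i}(1-\zeta\gamma_j)\ell_{k,j}\Big\},$$
to obtain $(\bar f_i,\bar\rho_i)$.
4. Draw $Z_i\sim\bar\rho_i\,d\nu$ and observe $Y_i$. Evaluating all functions at $Z_i$, record
$$R_i=\frac{s(Y_i-\bar f_i)}{\bar\rho_i},\qquad \ell_{k,i}=\frac{s^2(Y_i-f_{k,i})^2}{\rho^+_{k,i}\,\bar\rho_i},\qquad G_i=G_{i-1}+R_i^2 .$$

The estimator is

$$\widehat\theta_n=\frac1n\sum_{i\le n}W_i,\qquad W_i=\theta(\bar f_i)+R_i .$$

For a fixed list, we use $\rho_{k,i}=\rho_k$ and the recentered predictors

$$f_{k,i}=\Pi_{[0,1]}\Big[f_k+\{\widetilde\theta_{i-1}-\theta(f_k)\}\,\rho_k/s\Big]. \tag{2}$$

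Here $\Pi$ denotes clipping, $\widetilde\theta_i=\Pi_{[-1,1]}(\widehat\theta_i)$, $\widetilde\theta_0=0$, and $f_{k,i}=f_k$ wherever $s=0$. Recentering lets the procedure compete with variances as well as second moments.

If $U_k=\mathcal Z$ for all $k$, every design used is a mixture of the candidates and the baseline. It then satisfies any convex recruitment constraint that they satisfy. In particular, the procedure covers experiments in which only treatment can be chosen.

The next result also holds in a *drifting model*. There, the target, baseline, and outcome law in round $i$ may depend arbitrarily on the history before $Z_i$ is drawn. The target and baseline remain known, with $|s|\le B$ and $Y_i\in[0,1]$. Write $\theta_i$ for the effect in round $i$ and $\bar\theta_n=n^{-1}\sum_{i\le n}\theta_i$. Under Assumption 2.1 with a fixed target, $\bar\theta_n=\theta$.

**Theorem 3.1 (Target preservation).** *In the drifting model, for any candidates,*

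$$\mathbb E(\widehat\theta_n-\bar\theta_n)=0,\qquad n^2\,\mathbb E(\widehat\theta_n-\bar\theta_n)^2\le\mathbb EG_n .$$

## 4 THEORY: REGRET, VALIDITY, AND THE CUBE-ROOT BARRIER

We first bound $\mathbb EG_n$ in the drifting model and convert that bound into variance regret. We then prove the matching lower bound, and finally treat smooth models and intervals.

### 4.1 COMPETING WITH EVERY CANDIDATE

Let $\mathcal L_{k,n}=\mathbb E\sum_{i\le n}L_i(f_{k,i},\rho_{k,i})$, where $L_i$ is the residual second moment under the laws of round $i$.

**Theorem 4.1 (Arbitrary sequences).** *In the drifting model with sparse mass at most $\zeta$ in every round, for all $n$ and $k$,*

$$\mathbb EG_n\le\Big\{(\mathcal L_{k,n}+96\kappa)^{1/3}+6(\zeta^2\kappa)^{1/3}\Big\}^3\le\mathcal L_{k,n}+C(\zeta^2\mathcal L_{k,n}^2\kappa)^{1/3}+C\kappa. \tag{3}$$

Point-mass targets and deterministic potential outcomes are allowed, so the theorem includes design-based experiments on an arbitrary sequence of units.

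**Theorem 4.2 (Variance regret).** *Under Assumptions 2.1 and 2.2, take any fixed list with sparse mass at most $\zeta$, and use (2). For all $n$,*

$$n\,\mathbb E(\widehat\theta_n-\theta)^2\le V^\star+C\left\{\Big(\frac{\zeta^2V^{\star2}\kappa}{n}\Big)^{1/3}+\frac{\kappa+V^\star\log n}{n}\right\}. \tag{4}$$

The ratio of mean squared error to $V^\star/n$ is therefore at most $1+o(1)$ whenever $n\to\infty$ and $\kappa=o(nV^\star)$. When $\zeta=0$, as for $K$ predictors under the baseline design, the cube-root term is absent.

A nonuniform prior can also protect a default candidate, following an idea of Even-Dar et al. (2008).

**Proposition 4.1 (Protecting a default).** *In the drifting model, run the procedure with a constant $\gamma_i=\gamma\in(0,1/4]$ and any positive prior $\pi$. If $\nu(U_{k,i})\le\zeta_k\le\zeta$ in every round, then*

$$\mathbb EG_n\le\frac{\mathcal L_{k,n}}{1-\gamma\zeta_k}+\frac{16B^2\log(1/\pi_k)}{3\gamma^2}.$$

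*In particular, $\zeta_1=0$ and $\pi_1=1-\gamma^2$ give $\mathbb EG_n\le\mathcal L_{1,n}+6B^2$.*

### 4.2 WHAT NO ADAPTIVE DESIGN CAN REMOVE

Use the target-matched baseline. A *procedure* is now any sequential, possibly randomized rule for choosing the $Z_i$, followed by any estimator. It may depend on $Q$, the list, and all the parameters below. Define

$$\mathcal R(n,K,v,\zeta)=\sup_{Q,\ \text{list}}\ \inf_{\text{procedure}}\ \sup_{\text{outcome laws}:\,V^\star\le v}\Big\{n\,\mathbb E(\widehat\theta-\theta)^2-V^\star\Big\},$$

where the list has at most $K$ members and sparse mass at most $\zeta$.

**Theorem 4.3 (Cube-root law).** *There is a universal $C_0$ such that the following holds under Assumption 2.1. If $K\ge2$, $v,\zeta\in(0,1]$, and $nv\zeta\ge C_0\log K$, then*

$$\mathcal R(n,K,v,\zeta)\ge c\Big(\frac{\zeta^2v^2\log K}{n}\Big)^{1/3}.$$

*If also $\zeta\ge n^{-1/2}$, then*

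$$\mathcal R(n,K,v,\zeta)\asymp\Big(\frac{\zeta^2v^2\log K}{n}\Big)^{1/3}, \tag{5}$$

*and the procedure of Section 3 attains this order.*

In this range, requiring exact unbiasedness does not change the minimax order. The candidates in the lower bound share a single predictor, so uncertainty about the design is enough to produce the barrier.

Since $\mathcal R$ is nondecreasing in $K$, the two bounds also give a threshold. For $\zeta=1$, $v\le1$, and $nv\to\infty$,

$$\mathcal R(n,K,v,1)=o(v)\quad\text{if and only if}\quad\log K=o(nv).$$

### 4.3 SMOOTH MODELS AND VALID INTERVALS

Infinite models can be handled by listing a finite cover. The benchmark is then $V_{\rm eff}$ itself.

**Theorem 4.4 (Learning the optimal design).** *Use the target-matched baseline and Assumption 2.1.*

*(a) Suppose the possible pairs $(\mu,\sigma)$ are covered by $K_\varepsilon\ge2$ supremum-norm balls of radius $\varepsilon\le1$. For a list built from this cover,*

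$$n\,\mathbb E(\widehat\theta_n-\theta)^2\le V_{\rm eff}+C\Big\{\varepsilon+(\log K_\varepsilon/n)^{1/3}+\log K_\varepsilon/n\Big\}.$$

*(b) Let $Q$ be uniform on $[0,1]^d$, and fix $\alpha,M>0$. Consider all outcome laws for which $\mu(\cdot,t)$ and $\sigma(\cdot,t)$ have $\alpha$-Hölder norm at most $M$, for $t=0,1$. Then, for large $n$,*

$$\inf_{\text{procedure}}\ \sup_{\text{laws}}\Big\{n\,\mathbb E(\widehat\theta-\theta)^2-V_{\rm eff}\Big\}\asymp n^{-\alpha/(3\alpha+d)},$$

*with constants depending only on $(\alpha,d,M)$.*

The quantity $G_n$ is observed, so it also supplies intervals. Part (a) below uses the standard stitching argument of Howard et al. (2021).

**Proposition 4.2 (Intervals).** *Use the tuning in Section 3.*

*(a) In the drifting model, fix $\delta\in(0,1)$. For integers $j\ge1$, put*

$$g_j=\kappa2^j,\qquad b_j=B(64+\zeta2^j)^{1/3},\qquad x_j=\log\{2j(j+1)/\delta\}.$$

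*With probability at least $1-\delta$, simultaneously for all $n$ and $j$ such that $G_n\le g_j$,*

$$|\widehat\theta_n-\bar\theta_n|\le\big(\sqrt{2g_jx_j}+b_jx_j\big)/n .$$

*(b) Under Assumptions 2.1 and 2.2, fix a baseline and an outcome law with $V_{\rm eff}>0$. Suppose the lists satisfy $\log K_n=o(n)$ and $V_n^\star\to V_{\rm eff}$, and use (2). Then*

$$\sqrt n(\widehat\theta_n-\theta)\rightsquigarrow N(0,V_{\rm eff}),\qquad \frac1n\sum_{i\le n}(W_i-\widehat\theta_n)^2\to_pV_{\rm eff}.$$

*If $L_1(\nu)$ is separable, one sequence of lists meets these conditions for every outcome law.*

## 5 DISCUSSION

Residual correction makes a wrong predictor harmless to the estimand. Our results show that a wrong noise model can be tolerated too, and they identify the price. The analyst must keep checking the regions that candidates regard as quiet. In the range of Theorem 4.3, no procedure can do so at a lower order of worst-case cost than (5).

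If $Q$ is available only through $m$ independent covariate draws, the procedure can be run with their empirical law as its target. Conditional unbiasedness then makes the total mean squared error equal to $\operatorname{Var}_Q\{\mu(X,1)-\mu(X,0)\}/m$ plus the expected conditional error. Theorem 4.2 bounds the latter, with $V^\star$ computed for the empirical target.

Several limits remain. Outcomes must be bounded, transportable, and observed before the next round. The procedure maintains $K$ weights and must integrate $\bar f_i$ over the target, so we make no computational claim for exponentially large lists. The lower bound is a worst case over lists, and a particular list may be easier. We have not determined the leading constant in (5), or whether the last term of (4) is sharp when it dominates.

## A PROOFS AND TECHNICAL DETAILS

Write $\mathbb E_{i-1}$ for expectation given the history before $Z_i$ is drawn. Since $|R_i|\le B/\gamma_i$, induction shows that $G_n$ has a deterministic finite bound for each $n$.

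### A.1 Aggregation and target preservation

*Proof of Lemma 3.1.* Add and subtract $(y-\bar f)^2/\rho_k$ inside the braces. By Cauchy–Schwarz, the sum is at most $\sqrt{T_1T_2}$, where

$$T_1=\sum_kw_k\exp\Big\{2\beta(y-\bar f)^2\Big(\frac1{\bar\rho}-\frac1{\rho_k}\Big)\Big\},$$

$$T_2=\sum_kw_k\exp\Big[\frac{2\beta}{\rho_k}\big\{(y-\bar f)^2-(y-f_k)^2\big\}\Big].$$

The map $x\mapsto e^{-b/x}$ is concave for $x\ge b/2$. With $b=2\beta(y-\bar f)^2\le\gamma/2$, Jensen's inequality gives $T_1\le1$.

For $0\le c'\le1/2$, the map $u\mapsto e^{-c'(y-u)^2}$ is concave on $[0,1]$. Apply its tangent bound at $\bar f$, with $c'=2\beta/\rho_k$, to each summand of $T_2$. This gives

$$T_2\le1+4\beta(y-\bar f)\sum_kw_k\frac{f_k-\bar f}{\rho_k}=1,$$

where the sum vanishes by (1). □

*Proof of Theorem 3.1.* The functions $\bar f_i$ and $\bar\rho_i>0$ are determined by the past, so $\mathbb E_{i-1}R_i=\theta_i-\theta(\bar f_i)$. Hence $W_i-\theta_i=R_i-\mathbb E_{i-1}R_i$ is a martingale difference with conditional variance at most $\mathbb E_{i-1}R_i^2$. Orthogonality of martingale differences proves the claim. □

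### A.2 The oracle inequalities

**Lemma A.1 (Pathwise comparison).** *For any positive prior $\pi$ and any nonincreasing floors $\gamma_i\in(0,1/4]$ determined by the past,*

$$\sum_{i\le n}(1-\zeta\gamma_i)R_i^2\le\sum_{i\le n}(1-\zeta\gamma_i)\ell_{k,i}+\frac{4B^2\log(1/\pi_k)}{\gamma_n^2}. \tag{6}$$

*Moreover,*

$$\mathbb E_{i-1}\ell_{k,i}\le\frac{L_i(f_{k,i},\rho_{k,i})}{1-\gamma_i\nu(U_{k,i})}. \tag{7}$$

*Proof.* We use the decreasing-rate potential argument of de Rooij et al. (2014). Set

$$X_{k,i}=\sum_{j\le i}(1-\zeta\gamma_j)\ell_{k,j},\qquad \Phi_i(\eta)=-\frac1\eta\log\sum_k\pi_ke^{-\eta X_{k,i}} .$$

Apply Lemma 3.1 at $Z_i$ with

$$\beta=\eta_i(1-\zeta\gamma_i)\,s(Z_i)^2/\bar\rho_i(Z_i)\le\gamma_i/4 .$$

It yields

$$(1-\zeta\gamma_i)R_i^2\le\Phi_i(\eta_i)-\Phi_{i-1}(\eta_i).$$

By the power-mean inequality, $\Phi_i$ is nonincreasing in $\eta$, so $\Phi_i(\eta_i)\le\Phi_i(\eta_{i+1})$. Also $\Phi_0=0$. Summing over rounds bounds the left side of (6) by

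$$\Phi_n(\eta_n)\le X_{k,n}+\log(1/\pi_k)/\eta_n .$$

For (7), the sampling density cancels the factor $1/\bar\rho_i$ in $\ell_{k,i}$. Thus $\mathbb E_{i-1}\ell_{k,i}=L_i(f_{k,i},\rho^+_{k,i})$. Now use $\rho^+_{k,i}\ge\{1-\gamma_i\nu(U_{k,i})\}\rho_{k,i}$. □

*Proof of Theorem 4.1.* Let $u_i=64+\zeta G_i/\kappa$, so that $\gamma_i=u_{i-1}^{-1/3}$. Since $u_{i-1}\ge64$ and $K\ge2$,

$$u_i-u_{i-1}\le\frac{u_{i-1}^{2/3}}{\log K}\le u_{i-1}.$$

Consequently,

$$\zeta\sum_{i\le n}\gamma_iR_i^2=\kappa\sum_{i\le n}\frac{u_i-u_{i-1}}{u_{i-1}^{1/3}}\le2^{1/3}\kappa\int_0^{u_n}u^{-1/3}\,du\le2\kappa u_n^{2/3}.$$

Adding (6), whose last term is at most $4\kappa u_n^{2/3}$, gives

$$G_n\le X_{k,n}+6\kappa u_n^{2/3}\le X_{k,n}+96\kappa+6(\zeta^2\kappa)^{1/3}G_n^{2/3}.$$

By (7), $\mathbb EX_{k,n}\le\mathcal L_{k,n}$. Take expectations and apply Jensen's inequality. With $y=(\mathbb EG_n)^{1/3}$, we obtain

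$$y^3\le A+by^2,\qquad A=\mathcal L_{k,n}+96\kappa,\qquad b=6(\zeta^2\kappa)^{1/3}.$$

This forces $y\le A^{1/3}+b$, which is the first inequality of (3). Expanding the cube and using $\zeta\le1$ gives the second. □

*Proof of Proposition 4.1.* Divide (6) by $1-\zeta\gamma\ge3/4$, take expectations, and apply (7). For the last claim, use $-\log(1-\gamma^2)\le16\gamma^2/15$. □

*Proof of Theorem 4.2.* Let $k$ attain $V^\star$, which we may assume finite. Put $c_i=\widetilde\theta_{i-1}-\theta(f_k)$. Clipping a prediction to $[0,1]$ cannot increase its distance from $Y$. Therefore, with the expectation taken over a fresh observation from $\rho_k\,d\nu$,

$$L(f_{k,i},\rho_k)\le\mathbb E_{\rho_k}\Big\{\frac{s(Y-f_k)}{\rho_k}-c_i\Big\}^2=V^\star+(\widetilde\theta_{i-1}-\theta)^2 .$$

Write $H_i=\mathbb EG_i$. Theorem 3.1 gives $\mathbb E(\widetilde\theta_j-\theta)^2\le\min(4,H_j/j^2)$, so

$$\mathcal L_{k,i}\le iV^\star+1+\sum_{1\le j<i}\min(4,H_j/j^2). \tag{8}$$

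Since $H_j\le H_i$, the last sum is at most

$$\int_0^\infty\min(4,H_i/x^2)\,dx=4\sqrt{H_i}.$$

Inequality (3) implies $H_i\le C(\mathcal L_{k,i}+\kappa)$. Combining these bounds, with $\kappa\ge1$, gives $H_i\le C(iV^\star+\kappa)$ for every $i$.

Substituting this back into (8) gives the sharper estimate

$$\mathcal L_{k,n}\le nV^\star+C(V^\star\log n+\kappa).$$

In particular, $\mathcal L_{k,n}\le C(nV^\star+\kappa)$. Insert both estimates into (3), apply Theorem 3.1, and divide by $n$. □

### A.3 A lower bound for arbitrary procedures

Throughout this subsection and the next, the baseline is target-matched. The construction has a noisy region, in which each label has a definite value, and many quiet cells, in which a rare event may be hidden.

Let $A:\mathcal X\to[0,1]$ satisfy $S:=\mathbb E_QA>0$. Let $D_1,\dots,D_J$ be disjoint sets on which $A$ vanishes. Let $\varphi:\mathcal X\to[0,1]$ satisfy

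$$\int_{D_j}\varphi^2\,dQ=\lambda>0,\qquad\int_{D_j}\varphi\,dQ=c_0\lambda\qquad\text{for every }j .$$

Necessarily $c_0\ge1$. Define

$$a=(96c_0)^{-2},\qquad p=\Big(\frac{S^2}{an^2\lambda^2}\Big)^{1/3},\qquad\Xi=\Big(\frac{S^4\lambda^2}{n}\Big)^{1/3},$$

and assume

$$p\le1/2,\qquad c_0J\lambda\sqrt p\le S. \tag{9}$$

For $u\in[-1/4,1/4]$ and $\xi\in\{0,1\}^J$, define the outcome law as follows.

- Where $A(x)>0$, let $Y(1)=A(x)\,\mathrm{Bernoulli}(1/2+u)$ and $Y(0)=A(x)\,\mathrm{Bernoulli}(1/2-u)$.
- On $D_j$, let $Y(1)\sim\mathrm{Bernoulli}\{\xi_jp\varphi(x)^2\}$ and $Y(0)=0$.
- Elsewhere, both outcomes are zero.

With $|\xi|=\sum_j\xi_j$, the effect is $\theta=2Su+\lambda p|\xi|$. Set

$$S_\xi=S+c_0\lambda\sqrt p\,|\xi|\le2S,\qquad V^\circ=S_\xi^2-\theta^2 .$$

The value $V^\circ$ is approached by a candidate that knows $\xi$ but not $u$. To see this, take $f^\circ(x,t)=A(x)/2$, so that $\theta(f^\circ)=0$. The function

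$$g_\xi(z)=\big[\mathbb E\{(Y-f^\circ)^2\mid z\}\big]^{1/2}$$

equals $A/2$ on the noisy region, equals $\xi_j\sqrt p\,\varphi$ on $D_j\times\{1\}$, and vanishes elsewhere. It does not depend on $u$, and $2\int g_\xi\,d\nu=S_\xi$. For $\varepsilon>0$ and the density $\rho_\xi\propto g_\xi+\varepsilon$,

$$V(f^\circ,\rho_\xi)\le S_\xi(S_\xi+2\varepsilon)-\theta^2=V^\circ+2\varepsilon S_\xi. \tag{10}$$

Letting $\varepsilon\downarrow0$ also shows that $V_{\rm eff}\le V^\circ$.

**Lemma A.2 (Cost of searching quiet cells).** *Under (9), every procedure satisfies*

$$\sup_{u,\xi}\Big\{n\,\mathbb E(\widehat\theta-\theta)^2-V^\circ\Big\}\ge\frac{a^{1/3}J\,\Xi}{32}-\frac{CS^2}{n}.$$

*Proof.* Give $u$ the density $\psi(u)=4\cos^2(2\pi u)$ on $[-1/4,1/4]$. Independently, let the $\xi_j$ be independent Bernoulli$(a)$ variables. Expectations below include this prior. Let $\mathcal D$ denote all the data, including any external randomization. Let $N_0$ count labels from $\{A>0\}$, and let $N_j$ count labels from $D_j$.

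**Step 1: posterior factorization.** Given the past, the rule for choosing $Z_i$ does not involve the unknown parameters. Each outcome probability involves at most one of $u,\xi_1,\dots,\xi_J$. The likelihood therefore factors, and these parameters remain independent under the posterior. Every estimator thus satisfies

$$\mathbb E(\widehat\theta-\theta)^2\ge4S^2\,\mathbb E\operatorname{Var}(u\mid\mathcal D)+\lambda^2p^2\sum_j\mathbb E\operatorname{Var}(\xi_j\mid\mathcal D). \tag{11}$$

**Step 2: the value of a label.** Put $h(u)=1/4-u^2\in[3/16,1/4]$ and $\bar h=\mathbb Eh(u)$. Let $T_u$ be the derivative of the log likelihood in $u$. Given $(u,\xi)$, it is a sum of martingale differences, and each label from $\{A>0\}$ contributes conditional variance $1/h(u)$. Hence

$$\mathbb E(T_u\mid u,\xi)=0,\qquad\mathbb E(T_u^2\mid u,\xi)=\mathbb E(N_0\mid u,\xi)/h(u).$$

Let $\widehat u$ be the posterior mean. Since $\psi$ vanishes at both endpoints, integration by parts gives

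$$\mathbb E\Big[(\widehat u-u)\Big\{hT_u+\frac{(h\psi)'}{\psi}\Big\}\Big]=\bar h .$$

The constant $I_0=\int\{(h\psi)'\}^2/\psi$ is finite and universal. Cauchy–Schwarz yields

$$\mathbb E\operatorname{Var}(u\mid\mathcal D)\ge\frac{\bar h^2}{\mathbb E(hN_0)+I_0}.$$

Because $N_0\le n-\sum_{j\ge1}N_j$, the denominator is at most

$$n\bar h-\frac3{16}\sum_{j\ge1}\mathbb EN_j+I_0 .$$

Apply the tangent bound $\bar h^2/x\ge2\bar h/n-x/n^2$, valid for all $x>0$. We obtain

$$4nS^2\,\mathbb E\operatorname{Var}(u\mid\mathcal D)\ge4S^2\bar h+\frac{3S^2}{4n}\sum_{j\ge1}\mathbb EN_j-\frac{4I_0S^2}{n}. \tag{12}$$

**Step 3: each quiet cell costs labels or accuracy.** Fix $j\ge1$.

Suppose first that $\Pr\{N_j>1/(2p)\mid\xi_j=0\}\ge1/2$. Since $a\le1/2$, this gives $\mathbb EN_j\ge1/(8p)$.

Otherwise, with probability at least $1/4$, we have $N_j\le1/(2p)$ and every outcome from $D_j$ is zero. On that event, the likelihood ratio of $\xi_j=1$ to $\xi_j=0$ lies between $(1-p)^{N_j}\ge1/2$ and $1$. The posterior probability of $\xi_j=1$ therefore lies in $[a/2,a]$, and its posterior variance is at least $a/4$. Thus $\mathbb E\operatorname{Var}(\xi_j\mid\mathcal D)\ge a/16$.

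Our choice of $p$ makes $S^2/(np)=na\lambda^2p^2=a^{1/3}\Xi$. In either case, therefore,

$$\frac{3S^2}{4n}\,\mathbb EN_j+n\lambda^2p^2\,\mathbb E\operatorname{Var}(\xi_j\mid\mathcal D)\ge\frac{a^{1/3}\Xi}{16}. \tag{13}$$

**Step 4: the oracle pays less.** By (9),

$$S_\xi^2-S^2\le3Sc_0\lambda\sqrt p\,|\xi| .$$

Also $S\lambda\sqrt p=a^{-1/6}\Xi$ and $\mathbb E|\xi|=aJ$. Since $u$ is centered and independent of $\xi$, we have $\mathbb E\theta^2\ge4S^2\mathbb Eu^2$. It follows that

$$\mathbb EV^\circ\le4S^2\bar h+3c_0a^{5/6}J\,\Xi=4S^2\bar h+\frac{a^{1/3}J\,\Xi}{32}. \tag{14}$$

Combine (11)–(13) and subtract (14). The supremum over $(u,\xi)$ is at least the prior average, which proves the lemma. □

*Proof of Theorem 4.3.* For the lower bound, take

$$J=\lfloor\log_2K\rfloor,\qquad\mathcal X=\{0,1,\dots,J\},\qquad D_j=\{j\}.$$

Give each $D_j$ mass $\lambda=\zeta/(2J)$, and give the remaining mass to $0$. Set

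$$\varphi=1,\qquad S=\sqrt{v/5},\qquad A(0)=S/(1-\zeta/2)<1 .$$

Then $c_0=1$. Both $p^3$ and $(J\lambda\sqrt p/S)^6$ are at most $C\{J/(nv\zeta)\}^2$. Condition (9) therefore holds when $C_0$ is large enough.

List the $2^J\le K$ candidates $(f^\circ,\rho_\xi)$. At $x=0$, in either arm,

$$\rho_\xi=\frac{A(0)+2\varepsilon}{S_\xi+2\varepsilon}\ge\frac12,$$

so the sparse mass is at most $\zeta$. By (10), $V^\star\le V^\circ+4\varepsilon S$. If $\varepsilon\le S/4$, this also gives $V^\star\le5S^2=v$ for every $(u,\xi)$.

Finally,

$$J\,\Xi\asymp\Big(\frac{\zeta^2v^2J}{n}\Big)^{1/3}=\frac Jn\Big(\frac{nv\zeta}{J}\Big)^{2/3}.$$

For large $C_0$, the term $CS^2/n$ in Lemma A.2 is at most half of the leading term. Choosing $\varepsilon$ sufficiently small proves the lower bound, since $J\asymp\log K$.

For the upper bound, apply (4) with $B=2$, repeating candidates if there are fewer than $K$. The condition $nv\zeta\ge C_0\log K$ makes $\kappa/n$ at most a constant multiple of the right side of (5). If $\zeta\ge n^{-1/2}$, that right side is at least $c(v/n)^{2/3}$, which also dominates $v\log n/n$ up to a constant. □

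### A.4 Smooth models

*Proof of Theorem 4.4.* (a) Clip each center $(\mu',\sigma')$ of the cover so that both functions lie in $[0,1]$. List the candidate $f=\mu'$, $\rho\propto\sigma'+2\varepsilon$. For a center within $\varepsilon$ of the truth,

$$\sigma+\varepsilon\le\sigma'+2\varepsilon\le\sigma+3\varepsilon .$$

Hence

$$V^\star\le4\Big(\int\sigma\,d\nu+3\varepsilon\Big)\int\frac{\sigma^2+\varepsilon^2}{\sigma+\varepsilon}\,d\nu\le\big(\sqrt{V_{\rm eff}}+6\varepsilon\big)^2 .$$

Since $V_{\rm eff}\le1$, Theorem 4.2 with $\zeta=1$ proves the claim. Its term $V^\star\log n/n$ is absorbed by $(\log K_\varepsilon/n)^{1/3}$.

(b) Constants in this part may depend on $(\alpha,d,M)$. Hölder balls have supremum-norm entropy at most $C\varepsilon^{-d/\alpha}$ (Kolmogorov & Tikhomirov, 1959). Taking $\varepsilon=n^{-\alpha/(3\alpha+d)}$ in (a) proves the upper bound.

For the lower bound, fix a nonzero smooth $A:[0,1]^d\to[0,1]$, supported in $\{x_1<1/2\}$, with Hölder norm at most $M/2$. Partition $[1/2,1]^d$ into $J=b^d$ equal cubes $D_j$. On each cube, let $\varphi$ be a rescaled copy of one nonzero smooth $[0,1]$-valued bump supported in the interior. Then $S$, $c_0$, and $J\lambda$ do not depend on $b$, while

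$$p\asymp(J/n)^{2/3},\qquad J\,\Xi\asymp(J/n)^{1/3}.$$

On the noisy region, each mean and standard deviation is a constant in $[0,1]$ times $A$. On $D_j$, the treated mean and standard deviation are

$$\xi_jp\varphi^2\qquad\text{and}\qquad\xi_j\sqrt p\,\varphi\sqrt{1-p\varphi^2}.$$

When $p\le1/2$, these pieces together have Hölder norm at most

$$C\sqrt p\,b^\alpha\le C'(b^{3\alpha+d}/n)^{1/3}.$$

Choose $b=\lfloor cn^{1/(3\alpha+d)}\rfloor$, with $c$ small enough that this is at most $M/2$. Then $p\to0$, so (9) holds for large $n$, and every constructed law belongs to the model. Lemma A.2 and $V_{\rm eff}\le V^\circ$ give the lower bound

$$c(J/n)^{1/3}-C/n\asymp n^{-\alpha/(3\alpha+d)}.\qquad\square$$

### A.5 Intervals

*Proof of Proposition 4.2.* (a) Fix $j$ and $0<\lambda<1/b_j$. Whenever $G_{i-1}\le g_j$, we have $|R_i|\le b_j$. For $|x|\le c'<1$,

$$\log(1+x)\ge x-\frac{x^2}{2(1-c')}.$$

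In those rounds, the factor

$$\exp\Big\{\lambda(R_i-\mathbb E_{i-1}R_i)-\frac{\lambda^2R_i^2}{2(1-\lambda b_j)}\Big\}$$

therefore has conditional mean at most $(1+\lambda\mathbb E_{i-1}R_i)e^{-\lambda\mathbb E_{i-1}R_i}\le1$. The product of these factors over such rounds is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-x_j}$,

$$n(\widehat\theta_n-\bar\theta_n)\le\frac{x_j}{\lambda}+\frac{\lambda g_j}{2(1-\lambda b_j)}\qquad\text{whenever }G_n\le g_j .$$

The deterministic choice $1/\lambda=b_j+\sqrt{g_j/(2x_j)}$ gives the stated radius. Repeat the argument for $-R_i$, and use $\sum_j2e^{-x_j}=\delta$.

(b) Let $\mathcal V_n=n^{-1}\sum_{i\le n}V(\bar f_i,\bar\rho_i)$ be the average conditional variance. Always $\mathcal V_n\ge V_{\rm eff}$. Theorem 4.2 gives

$$\mathbb E\mathcal V_n=n\,\mathbb E(\widehat\theta_n-\theta)^2\to V_{\rm eff},$$

so $\mathcal V_n\to V_{\rm eff}$ in $L_1$.

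The proof of Theorem 4.2 also gives $\mathbb EG_n=O(n)$. The increments have the predictable bound $|W_i-\theta|\le2+B/\gamma_i$, and

$$\max_{i\le n}\gamma_i^{-1}\le(64+G_n/\kappa)^{1/3}=O_p(n^{1/3}).$$

Each conditional Lindeberg sum is thus zero with probability tending to one.

For a martingale difference array, the conditional Lindeberg condition and convergence of the total conditional variance to a constant imply a normal limit. They also imply that the sum of squared increments converges to the same constant (Hall & Heyde, 1980, Corollary 3.1 and Theorem 2.23). This proves both limits, since $\widehat\theta_n\to_p\theta$.

For the last assertion, take a countable $L_1(\nu)$-dense family of $[0,1]$-valued functions. Enumerate all candidates $(f,\rho)$ with $\rho\propto|s|g+\varepsilon$, where $f$ and $g$ belong to this family and $\varepsilon>0$ is rational. For fixed $\varepsilon$, $L(f,\rho)$ is continuous in $(f,g)$ in $L_1(\nu)$. At $(f,g)=(\mu,\sigma)$, it is at most $V_{\rm eff}+\varepsilon\sqrt{V_{\rm eff}}$. The infimum of $V$ over the enumeration is therefore $V_{\rm eff}$ for every outcome law, and its first $n+1$ candidates form the required list. □
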